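\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\tcbuselibrary{breakable}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{resultbox}{breakable,colback=white,colframe=black,boxrule=0.5pt,arc=2mm}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BZ}{\mathbb{Z}}
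\newcommand{\CA}{\mathcal{A}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\SM}{\mathsf{SM}}
\newcommand{\mem}{\mathsf{m}}

\begin{document}

\title{\Large The well decomposition: a structure theorem\\ for quantum metastable states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum system that is stuck out of equilibrium is usually pictured as sitting in one of the wells of a free energy landscape. The recent theory of thermal metastability, including Hamiltonian learning by the stationarity test \cite{Ber26}, assumes much less: only that the state is approximately stationary under a quantum Gibbs sampler. Bergamaschi, Chen and Vazirani \cite{BCV25} left open whether such states decompose into wells at all. We prove that they do, without assuming a spectral gap or a separation of time scales.
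\begin{enumerate}
\item For every Hamiltonian and temperature, a metastable state is close in trace distance to a mixture of Gibbs states restricted to orthogonal subspaces. Each subspace lies behind a bottleneck, and the Gibbs sampler confined to it \emph{mixes in polynomial time}. All losses are polynomial, with universal exponents. This gives a converse to the quantum bottleneck theorem.
\item For local Hamiltonians at constant temperature, alternating local measurements with waiting decomposes a metastable state into \emph{strongly Markov} states: after a local measurement, the bath restores the same state whatever the outcome was. The procedure acts on one copy and does not use detailed balance.
\item On lattices the second result holds in the thermodynamic limit, and the wells have decaying correlations.
\end{enumerate}
The proofs rest on a time-reversal argument, an expander decomposition of a lattice of projectors, and the stationarity test applied to squares of observables.
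\end{abstract}

\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

Low-temperature Gibbs states can be computationally hard to prepare, so a cold sample of matter need not be in equilibrium. A recent line of work replaces equilibrium by \emph{metastability}, meaning approximate stationarity under a detailed-balanced model of the bath \cite{CKG23,BCV25}. Every initial state becomes metastable after a random time of polynomial length. Metastable states nevertheless obey an area law and a local Markov property \cite{BCV25}, and they determine the Hamiltonian \cite{Ber26,WYC26,Yan26}.

These results are explained by a picture. The state space breaks into wells separated by bottlenecks. Inside a well the system is in equilibrium and relaxes quickly, and a metastable state is a probability distribution over wells. The learning algorithm of \cite{Ber26}, for instance, is described as fitting a guess to the well that the sample occupies.

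For non-commuting Hamiltonians this picture has not been proved. It is raised in \cite[Sections II.A and III]{BCV25} as three problems.
\begin{enumerate}
\item[(a)] \emph{Do wells exist?} Restricting the Gibbs state to a subspace behind a bottleneck gives a metastable state \cite{GKZ24,RPBK24}. Does every metastable state arise from such subspaces?
\item[(b)] \emph{Is mixing fast inside a well?} Or can quantum Gibbs samplers be slow for some reason other than bottlenecks?
\item[(c)] \emph{Is a well stable under observation?} The local Markov property restores a measured state only on average over the outcomes. To collect statistics from one specimen, the state must be restored for each outcome.
\end{enumerate}
In this paper we answer all three, for arbitrary metastable states.

\subsection{A decomposition into wells}

Section~\ref{sec:intro-static} addresses (a) and (b), Section~\ref{sec:intro-dynamic} addresses (c), and Section~\ref{sec:intro-limit} treats the thermodynamic limit.

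\paragraph{Setup.} Let $H$ be any Hamiltonian on $n$ qubits, let $\beta>0$, and write $\rho_H=e^{-\beta H}/\tr e^{-\beta H}$. The bath couples through Hermitian jump operators $\{A^a\}_{a\in\CA}$ of norm at most one. The system evolves under the Lindbladian of \cite{CKG23}, recalled in Section~\ref{sec:prelim}:
\begin{equation}\label{eq:L}
\CL_H=-i[H,\cdot]+\CD_H,\qquad \CD_H=\sum_{a\in\CA}\CL_{H,a},\qquad \CL_{H,a}[\rho_H]=0 .
\end{equation}
We measure the size of the problem by $N:=\max\{2,n,|\CA|,\|H\|,\beta\}$.

Some results concern the \emph{local setting}. There $H$ is a sum of bounded-weight Pauli terms with coefficients in $[-1,1]$, each overlapping at most $\sd$ terms. Both $\beta$ and $\sd$ are constants, and there are $O(n)$ jumps, which include all single-site Paulis.

\begin{definition}[Metastability \cite{BCV25}]\label{def:meta}
A state $\sigma$ is \emph{$\epsilon$-metastable} if $\|\CL_H[\sigma]\|_1\le\epsilon$.
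\end{definition}

Equivalently, $\sigma$ passes the stationarity test $|\tr[\sigma\CL_H^\dagger[O]]|\le\epsilon\|O\|$ for every operator $O$. Evolving any state for a uniformly random time in $[0,T]$ gives $\epsilon\le 2/T$.

\subsubsection{Wells are restricted Gibbs states}\label{sec:intro-static}

\begin{definition}[Restriction to a subspace]\label{def:well}
Let $\Pi\neq0$ be a projector that commutes with a Hamiltonian $G$. Its \emph{restricted Gibbs state} and its \emph{escape rate} are
\[
\rho_\Pi:=\frac{\Pi e^{-\beta G}}{\tr[\Pi e^{-\beta G}]},\qquad
\ell(\Pi):=\tr\big[(I-\Pi)\,\CL_G[\rho_\Pi]\big].
\]
The \emph{confined dynamics} $\CL_\Pi$ is the Lindbladian \eqref{eq:L} on the range of $\Pi$, with Hamiltonian $G\Pi$ and jumps $\Pi A^a\Pi$.
\end{definition}

The confined dynamics has no new moves. It is the Gibbs sampler with the transitions that leave $\Pi$ deleted.

\begin{resultbox}
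\begin{theorem}[The well decomposition]\label{thm:wells}
There is a universal constant $C\geq1$ with the following property. Let $\delta\in(0,\frac12]$, and let $\sigma$ be $\epsilon$-metastable with $\epsilon\le(\delta/N)^C$. Then there are a Hamiltonian $G$ with $[G,H]=0$ and $\|G-H\|\le\delta/N$, mutually orthogonal projectors $\Pi_w$ commuting with $G$, and probabilities $p_w$, such that:
\begin{enumerate}
\item \textsf{(mixture)} $\big\|\sigma-\sum_wp_w\rho_{\Pi_w}\big\|_1\le\delta$.
\item \textsf{(bottleneck)} For every $w$, $\ell(\Pi_w)\le\delta$ and $\|\CL_H[\rho_{\Pi_w}]\|_1\le\delta$.
\item \textsf{(fast mixing)} For every $w$, every state $\tau$ supported on $\Pi_w$ and every $\xi\in(0,1]$,
\[
\big\|e^{t\CL_{\Pi_w}}[\tau]-\rho_{\Pi_w}\big\|_1\le\xi\qquad\text{for all } t\geq(N/\delta)^C\log(2/\xi).
\]
\end{enumerate}
\end{theorem}
\end{resultbox}

The Hamiltonian $G$ is obtained by rounding the eigenvalues of $H$, so $\rho_{\Pi_w}$ is within $O(\delta)$ of the normalized state $\Pi_w\rho_H\Pi_w$. Conversely, items 1 and 2 imply that $\sigma$ is $\poly(N)\delta$-metastable. The theorem therefore characterizes metastability up to polynomial losses. It uses no locality, and it allows $\beta=\poly(n)$.

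\begin{remark}[Bottlenecks are the only obstruction to Gibbs sampling]
Let $\delta\le\frac18$. Suppose that some initial state, evolved for a uniformly random time in $[0,2(N/\delta)^C]$, is still at trace-norm distance at least $1$ from $\rho_H$. We have $\|\rho_G-\rho_H\|_1\le3\delta$ and $\|\rho_\Pi-\rho_G\|_1=2(1-\tr[\rho_G\Pi])$. Hence one of the projectors in Theorem~\ref{thm:wells} has Gibbs weight at most $\frac34$ and escape rate at most $\delta$.
\end{remark}

\subsubsection{Wells are stable under measurement}\label{sec:intro-dynamic}

\begin{definition}[Strong Markov error, after {\cite[Definition II.2]{BCV25}}]
For a state $\tau$, a set of qubits $\sA$ and a channel $\CR$, let
\[
\SM_\sA(\tau;\CR):=\sup_{\{M_b\}}\sum_b\Big\|\CR[M_b\tau M_b^\dagger]-\tr[M_b\tau M_b^\dagger]\,\tau\Big\|_1 .
\]
The supremum is over all operators $M_b$ on $\sA$ with $\sum_bM_b^\dagger M_b=I$.
\end{definition}

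When this error is small, repeatedly measuring and recovering one specimen gives nearly i.i.d.\ outcomes \cite[Lemma I.3]{Che26}. Metastability alone does not give this: in a cold ferromagnet, a measured spin biases the sign of the magnetization, and the bath preserves the bias.

In the local setting, the wells of Theorem~\ref{thm:wells} are strongly Markov with polynomially small error when $\CR$ is the confined dynamics (Corollary~\ref{cor:walls}). An experimenter cannot impose the confinement, however. The recovery available in the laboratory is to wait. Let $\CR_t$ denote evolution under $\CL_H$ for an exponentially distributed time of mean $t$.

\begin{resultbox}
\begin{theorem}[Decomposition into strongly Markov states]\label{thm:markov}
In the local setting, fix an integer $k$. For every $\delta\in(0,\frac12]$ there is a procedure, consisting of measurements of Paulis of weight at most $k$ and of waiting, with expected duration $O(T)$ for $T=(n/\delta)^{O(\delta^{-4})}$. Given one copy of an $\epsilon$-metastable state $\sigma$, it outputs a record $w$ and a time $t_w\le T$, and leaves the system in a state $\sigma_w$ such that:
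\begin{enumerate}
\item \textsf{(mixture)} $\|\BE\sigma_w-\sigma\|_1\le\delta+T\epsilon$.
\item \textsf{(long lifetime)} $t_w\|\CL_H[\sigma_w]\|_1\le\delta/n$ for every $w$.
\item \textsf{(strong Markov property)} $\BE\,\SM_\sA(\sigma_w;\CR_{t_w})\le\delta$ for every set $\sA$ of at most $k$ qubits.
\end{enumerate}
\end{theorem}
\end{resultbox}

The procedure does not need to know $H$. The same statement holds for any Lindbladian of polynomial norm that depolarizes each qubit at a constant rate, so it also covers driven systems (Theorem~\ref{thm:general}). For constant $\delta$ and a smaller inverse-polynomial $\epsilon$, the states can be chosen to be both strongly Markov and of the form given in Theorem~\ref{thm:wells} (Corollary~\ref{cor:both}).

\begin{remark}[The rate]
The error in Theorem~\ref{thm:markov} is $O((\log n/\log T)^{1/4})$ when $\log T\le\poly(n)$. It cannot be polynomial in $T$. Appendix~\ref{app:lower} gives a system of $O(\log^2T)$ qubits for which every such decomposition of the exact Gibbs state has error $\Omega(1/\log T)$. That example uses $O(\log T)$ multi-qubit jumps in addition to the single-site ones.
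\end{remark}

\subsubsection{The thermodynamic limit}\label{sec:intro-limit}

Let the jumps be the single-site Paulis, and let $\CL_{H,i}$ be the sum of the three generators at site $i$. As in \cite{Ber26}, a state is \emph{$\epsilon$-locally metastable} if $\|\CL_{H,i}[\sigma]\|_1\le\epsilon$ for all $i$. That paper proves an area law for such states with constants independent of $n$. Our decomposition also survives in this limit.

\begin{resultbox}
\begin{theorem}[Wells in the thermodynamic limit]\label{thm:limit}
In the local setting, let $H$ have finite range on a finite subset of $\BZ^\sD$, and fix $k$. Let $\sigma$ be $\epsilon$-locally metastable, with $\epsilon$ below a constant, and put
\[
L=\lceil\log^2(1/\epsilon)\rceil,\qquad \delta=\Big(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\Big)^{1/4}.
\]
Measuring and waiting in each box of a randomly shifted grid of side $L$ produces a state $\sigma_w$ with the following properties, uniformly in $n$. Here $\sA$ is any set of size and diameter at most $k$, and $\sC$ is the set of all sites at $\ell_\infty$-distance more than $L$ from $\sA$.
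\begin{enumerate}
\item The marginals of $\BE\sigma_w$ and $\sigma$ on any cube of side $L$ differ by $O(\delta)$ in trace norm.
\item $\BE\,\SM_\sA(\sigma_w;\CR)=O(\delta)$, where $\CR$ runs the bath in the box of $\sA$ for a mean time at most $\epsilon^{-1/2}$.
\item $\BE\,\|(\sigma_w)_{\sA\sC}-(\sigma_w)_\sA\otimes(\sigma_w)_\sC\|_1=O(\delta)$.
\end{enumerate}
\end{theorem}
\end{resultbox}

\subsection{Discussion and related work}

\paragraph{Quantum metastability.} Recovery by time-averaged dynamics was introduced for Gibbs states by Chen and Rouz\'e \cite{CR25} and extended to metastable states in \cite{BCV25}. The closest work to Theorem~\ref{thm:markov} is Chen's note \cite{Che26}. It shows that a metastable state with suitable clustering is strongly Markov, and that the strong Markov property implies clustering; see also \cite{LFH26}. We assume no clustering, and produce both properties from metastability alone.

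Wang, Ye and Chen \cite[Theorem II.1]{WYC26} show that metastable states of lattice systems nearly commute with $H$, with an exponent that depends on $\beta$. In particular, locally metastable states satisfy Definition~\ref{def:meta} up to polynomial losses, so Theorem~\ref{thm:wells} applies to them. Starting from Definition~\ref{def:meta}, our Lemma~\ref{lem:commute} gives commutation for every Hamiltonian, with a universal exponent.

A different approach to metastability describes the slow modes of the dynamics when they are separated from the fast ones \cite{MGLG16}; see \cite{LLR26} for recent reduced models. A many-body system can relax on every time scale, and we make no such assumption. For infinite systems in exact equilibrium, the analogue of our results is the decomposition into extremal KMS states \cite{BR97}.

\paragraph{Classical wells and Cheeger inequalities.} Wells of classical chains are the subject of \cite{BdH15}, and approximately stationary distributions are studied in \cite{LMR24}. The classical case of Theorem~\ref{thm:wells} follows from standard tools: level sets, the expander decomposition of \cite{KVV04}, and Cheeger's inequality \cite{LS88,SJ89}. We follow that outline. Cheeger inequalities for unital quantum channels appear in \cite{Has07,TKR10}. For Davies generators, \cite{BGS25} compare the full spectral gap with that of the embedded classical chain, and the last step of our Lemma~\ref{lem:mixing} is in the same spirit.

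Several other ideas are borrowed. Randomly shifted energy grids are used in \cite{RWW23}, and rounding by random thresholds goes back to Connes \cite{Con76}. The potential in Section~\ref{sec:markov} is that of the pinning lemma \cite{Mon08,RT12,BH13}, combined with a pigeonhole argument over time scales as in \cite{Tao08}. Lemma~\ref{lem:slow} is a robust form of the fact that conserved observables commute with the jumps \cite{Fri78}. Versions of it for the KMS norm appear in \cite{CR25,BCV25}.

\paragraph{Open questions.} We do not show that the projectors of Theorem~\ref{thm:wells} can be measured efficiently. For which Hamiltonians is this possible? Also, our bound on the mixing time of a confined well exceeds our bound on its lifetime. Some loss of this kind is expected, since a random walk on a long cycle has no small piece that mixes much faster than it leaks. It would be useful to find conditions that exclude this behavior. Finally, the optimal power of $1/\log T$ in Theorem~\ref{thm:markov} lies between $\frac14$ and $1$, and we have not determined it.

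\subsection{Technical overview}

\paragraph{Time reversal.} Classically, wells are cut from the level sets of the density $\sigma/\rho$. Quantumly, $\sigma$ and $\rho$ need not share an eigenbasis. But a metastable state loses almost no relative entropy, so the Petz map nearly fixes it. By detailed balance the Petz map is generated by $+i[H,\cdot]+\CD_H$. Subtracting the two generators gives $[H,\sigma]\approx0$. After rounding the spectrum of $H$ to a random grid, we can make the commutation exact.

\paragraph{Expander decomposition without a graph.} The eigenspaces of the rounded Hamiltonian are typically exponentially degenerate. Each choice of eigenbasis gives a different classical chain, and a bottleneck may be visible in only some of them. We therefore define flows between \emph{projectors}, and split a well whenever any subprojector commuting with the Hamiltonian has low conductance. The entropy of the partition pays for all the cuts.

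\paragraph{Coherences.} Cheeger's inequality controls only the operators that commute with the Hamiltonian. Any other slow mode $\chi$ must oscillate at nearly a single Bohr frequency $\nu\neq0$. By complete positivity $|\chi|$ and $|\chi^\dagger|$ are slow too, and they commute with the Hamiltonian, so both are close to equilibrium. This is impossible, because their mean energies differ by $\nu$.

\paragraph{The stationarity test on squares.} Applied to $Z^\dagger Z$, the stationarity test shows that slow observables commute with the jumps, and hence with local operators. It also shows that $\CR_t^\dagger$ has nearly nonnegative real part in the inner product defined by the state. Consequently, if \emph{any} observable remembers the outcome of a measurement of $P$ after a time $t$, then $P$ itself does. Each failure of the strong Markov property thus moves the conditional expectation of $P$. That expectation is a bounded approximate martingale, so failures occur at few time scales.

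\section*{Organization}

Section~\ref{sec:prelim} contains the preliminaries. Sections~\ref{sec:wells}, \ref{sec:markov} and \ref{sec:limit} prove Theorems~\ref{thm:wells}, \ref{thm:markov} and \ref{thm:limit}. Appendix~\ref{app:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. We write $\langle X,Y\rangle=\tr[X^\dagger Y]$, $|X|=\sqrt{X^\dagger X}$ and $x_+=\max\{x,0\}$. For a superoperator $\CN$, the Heisenberg adjoint is $\CN^\dagger$ and the induced trace norm is $\|\CN\|_{1\to1}$. In Section~\ref{sec:wells} all implicit constants and polynomials are universal. Afterwards they may depend on $k$ and on the constants of the local setting.

\subsection{The Gibbs sampler}

For a Hamiltonian $G$ on a finite-dimensional space, write $X(t)=e^{iGt}Xe^{-iGt}$. Let $f(t)\propto e^{-t^2/\beta^2}$ be normalized by $\int f^2=1$, so that $\int t^2f^2=\beta^2/4$. Let $\gamma(\omega)=\min\{1,e^{-\beta\omega-1/2}\}$. For a jump $A^a$, define
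\begin{gather*}
\hat A^a(\omega)=\frac1{\sqrt{2\pi}}\int A^a(t)e^{-i\omega t}f(t)\,\rd t,\qquad
\Psi_a[X]=\int\gamma(\omega)\hat A^a(\omega)X\hat A^a(\omega)^\dagger\,\rd\omega,\\
D_a=\Psi_a^\dagger[I],\qquad C_a=\int_0^\infty\frac{D_a(t)-D_a(-t)}{\beta\sinh(2\pi t/\beta)}\,\rd t,\qquad
\CL_{G,a}=-i[C_a,\cdot]+\Psi_a-\tfrac12\{D_a,\cdot\}.
\end{gather*}

\begin{fact}[Detailed balance \cite{CKG23}]\label{fact:db}
For all $X$, $\CL_{G,a}[\rho_G^{1/2}X\rho_G^{1/2}]=\rho_G^{1/2}\CL_{G,a}^\dagger[X]\rho_G^{1/2}$.
\end{fact}

Thus $-\CD_G^\dagger$ is self-adjoint and positive semidefinite in the KMS inner product $\tr[X^\dagger\rho_G^{1/2}Y\rho_G^{1/2}]$.

\begin{lemma}[Norm and continuity]\label{lem:cont}
Let $\Lambda:=3N^3$ and $\|G\|,\|G'\|\le2N$. The maps $\CD_G$ and $\pm i[G,\cdot]+\CD_G$ have $1\to1$ norm at most $\Lambda$, and $\rho_G\succeq e^{-\Lambda}I$. Moreover,
\[
\|\CL_G-\CL_{G'}\|_{1\to1}\le\poly(N)\,\|G-G'\|.
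\]
\end{lemma}

\begin{proof}
Put $\theta=\|G-G'\|$. A Stinespring operator for $\Psi_a$ is $V:v\mapsto(\sqrt{\gamma(\omega)}\hat A^a(\omega)v)_\omega$. Plancherel's theorem gives $\|V\|\le1$ and $\|V-V'\|^2\le\int f(t)^2(2t\theta)^2\rd t=\beta^2\theta^2$. So $\Psi_a$ and $D_a$ have norm at most $1$ and change by at most $2\beta\theta$.

Next, $D_a(t)-D_a(-t)=\int_{-t}^t(i[G,D_a])(s)\,\rd s$. The kernel $c(t)=1/(\beta\sinh(2\pi t/\beta))$ satisfies $\int_0^\infty t\,c(t)\rd t=\beta/16$ and $\int_0^\infty t^2c(t)\rd t=O(\beta^2)$. Hence $\|C_a\|\le\beta\|G\|/4$. The integrand $(i[G,D_a])(s)$ changes by at most $\poly(N)(1+|s|)\theta$, so $C_a$ changes by at most $\poly(N)\theta$. The total norm is at most $4N+N(2+N^2)\le\Lambda$. Finally, $\rho_G\succeq2^{-n}e^{-2\beta\|G\|}I\succeq e^{-\Lambda}I$.
\end{proof}

\begin{fact}[Frequency tails {\cite[Corollaries IX.1, IX.2]{CR25}}]\label{fact:tail}
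In the local setting, every single-site Pauli $A$ satisfies $\|\hat A(\omega)\|=O(e^{-|\omega|/4\sd})$.
\end{fact}

\subsection{Waiting}

For any Lindbladian $\CL$, let $\CR_t:=t^{-1}\int_0^\infty e^{-s/t}e^{s\CL}\rd s=(1-t\CL)^{-1}$. This is a channel, and $t\CL\CR_t=\CR_t-1$. Hence
\begin{equation}\label{eq:wait}
\|\CL\CR_t\|_{1\to1}\le2/t,\qquad\|\CR_t[\tau]-\tau\|_1\le t\|\CL[\tau]\|_1 .
\end{equation}
The same bounds hold for the adjoints in operator norm. If $\|\CL\|_{1\to1}\le\Lambda$, then the identity $e^{t\CL}-1=t\CL+\int_0^t(t-s)e^{s\CL}\CL^2\rd s$ at $t=1/\Lambda$ gives
\begin{equation}\label{eq:short}
\|\CL[\tau]\|_1\le2\Lambda\,\|e^{\CL/\Lambda}[\tau]-\tau\|_1 .
\end{equation}

\subsection{Three inequalities}

\begin{fact}[Recoverability {\cite[Theorem 2.1]{JRS18}}]\label{fact:rec}
Let $\Phi$ be a channel that fixes a full-rank state $\rho$. Let $\Phi^*[X]=\rho^{1/2}\Phi^\dagger[\rho^{-1/2}X\rho^{-1/2}]\rho^{1/2}$ and $\mathcal U_s[X]=\rho^{is/2}X\rho^{-is/2}$. For every state $\sigma$,
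\[
D(\sigma\|\rho)-D(\Phi[\sigma]\|\rho)\geq\frac14\int\frac{\pi/2}{\cosh(\pi s)+1}\,\big\|\sigma-\mathcal U_{-s}\Phi^*\mathcal U_s\Phi[\sigma]\big\|_1^2\,\rd s .
\]
\end{fact}

The reference has $-2\log F$ in place of $\frac14\|\cdot\|_1^2$, where $F$ is the fidelity. The form above follows by the Fuchs--van de Graaf inequality.\begin{fact}[Cheeger's inequality \cite{LS88,SJ89}]\label{fact:cheeger}
Let $\mu$ be a probability vector and let $Q(x,y)=Q(y,x)\geq0$, with $\sum_{y\neq x}Q(x,y)\le\Lambda\mu(x)$. Suppose that $\sum_{x\in S,y\notin S}Q(x,y)\geq\phi\,\mu(S)$ whenever $\mu(S)\le\frac12$. Then every real function $f$ satisfies
\[
\frac12\sum_{x\neq y}Q(x,y)(f_x-f_y)^2\geq\frac{\phi^2}{2\Lambda}\operatorname{Var}_\mu(f).
\]
\end{fact}

\begin{fact}[Decay from a resolvent bound {\cite[Theorem 1.3]{Wei21}}]\label{fact:wei}
Let $\CG$ act on a finite-dimensional Hilbert space. Suppose that $\Re\langle\psi,\CG\psi\rangle\le0$ and $\|(\CG+i\lambda)\psi\|\geq\kappa\|\psi\|$ for all $\psi$ and all real $\lambda$. Then $\|e^{t\CG}\|\le e^{\pi/2-\kappa t}$ for $t\geq0$.
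\end{fact}

\section{Decomposing metastable states into restricted Gibbs states}\label{sec:wells}

This section proves Theorem~\ref{thm:wells}. Section~\ref{sec:round} makes the state commute with a rounded Hamiltonian. Section~\ref{sec:cut} constructs the wells, Section~\ref{sec:mix} proves that they mix, and Section~\ref{sec:assemble} chooses the parameters. Throughout, $\Lambda=3N^3$.

\subsection{Rounding the Hamiltonian}\label{sec:round}

\begin{lemma}[Metastable states nearly commute with $H$]\label{lem:commute}
If $\sigma$ is $\epsilon$-metastable with $\epsilon\le1$, then $h:=\|[H,\sigma]\|_1=O(\Lambda^3\epsilon^{1/4})$.
\end{lemma}

\begin{proof}
Let $\Phi=e^{\CL_H/\Lambda}$ and $\CL^*=i[H,\cdot]+\CD_H$. By Fact~\ref{fact:db}, $\Phi^*=e^{\CL^*/\Lambda}$. Since $\|\Phi[\sigma]-\sigma\|_1\le\epsilon$, the Fannes--Audenaert inequality gives
\[
\Delta:=D(\sigma\|\rho_H)-D(\Phi[\sigma]\|\rho_H)\le\beta\|H\|\epsilon+n\epsilon+2\sqrt\epsilon\le\Lambda\sqrt\epsilon .
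\]
The density in Fact~\ref{fact:rec} gives mass at least $\Lambda^{-2}$ to the interval $|s|\le\Lambda^{-2}$. For some $s$ in this interval, the norm under the integral is therefore at most $2\Lambda\sqrt\Delta$. Put $\sigma_s=\mathcal U_s[\sigma]$. Then $\|\sigma_s-\Phi^*[\sigma_s]\|_1\le2\Lambda\sqrt\Delta+\epsilon$, and \eqref{eq:short} gives $\|\CL^*[\sigma_s]\|_1=O(\Lambda^3\epsilon^{1/4})$.

On the other hand, $\|\sigma_s-\sigma\|_1\le\beta|s|h/2\le h/(2\Lambda)$. Therefore
\[
2h=\|(\CL^*-\CL_H)[\sigma]\|_1\le\|\CL^*[\sigma_s]\|_1+h/2+\epsilon ,
\]
and the claim follows.
\end{proof}

\begin{lemma}[Random rounding]\label{lem:round}
For every $\theta\in(0,1]$ there is a function $G$ of $H$, with $\|G-H\|\le\theta$, whose eigenvalues differ by integer multiples of $\theta$. It can be chosen so that the pinching $\CP$ onto its eigenspaces satisfies $\|\sigma-\CP[\sigma]\|_1\le4(h/\theta)^{1/4}$.
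\end{lemma}

\begin{proof}
Write $\psi=\sqrt\sigma$ in an eigenbasis of $H$, and let $\nu_{ij}=E_i-E_j$. By the Powers--St\o rmer inequality,
\[
\sum_{ij}|\psi_{ij}|^2\cdot2(1-\cos\nu_{ij}t)=\|\psi-e^{iHt}\psi e^{-iHt}\|_2^2\le\|\sigma-e^{iHt}\sigma e^{-iHt}\|_1\le|t|h .
\]
Average over $t\in[0,2/\theta]$ and use $2(1-\frac{\sin x}x)\geq\min\{1,x^2/4\}$. This gives
\[
\sum_{ij}|\psi_{ij}|^2\min\{1,|\nu_{ij}|/\theta\}^2\le h/\theta .
\]

Now round the eigenvalues of $H$ down to a uniformly shifted grid of spacing $\theta$. The eigenvalues $E_i$ and $E_j$ are separated with probability $\min\{1,|\nu_{ij}|/\theta\}$. By Cauchy--Schwarz, some shift has $\|\psi-\CP[\psi]\|_2^2\le\sqrt{h/\theta}$. For this shift, $\|\sigma-\CP[\psi]^2\|_1\le2(h/\theta)^{1/4}$. Since $\CP$ is a contraction that fixes $\CP[\psi]^2$, the triangle inequality finishes the proof.
\end{proof}

\subsection{Cutting out the wells}\label{sec:cut}

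Fix this $G$, write $\rho=\rho_G$, and let $\CZ$ be the algebra of operators commuting with $G$. For mutually orthogonal projectors $S,S'\in\CZ$, define the weight and the flow
\[
\mu(S):=\tr[\rho S],\qquad Q(S,S'):=\tr\big[S'\,\CD_G[\rho S]\big]=\sum_a\tr\big[S'\,\Psi_a[\rho S]\big].
\]
The last equality uses $SS'=0$. The flow is nonnegative and additive in each argument, and it is symmetric by Fact~\ref{fact:db}. We have $\ell(S)=Q(S,I-S)/\mu(S)\le|\CA|\le\Lambda$.

Let $\{|x\rangle\}$ be any orthonormal eigenbasis of $G$, and identify $x$ with $|x\rangle\langle x|$. Let $F$ and $F'$ be diagonal in this basis, with real entries $f_x$ and $f'_x$. Because $\CD_G[\rho]=0$, we have $\langle y|\CD_G[\rho F]|y\rangle=\sum_{x\neq y}Q(x,y)(f_x-f_y)$. Hence
\begin{equation}\label{eq:classical}
-\tr\big[F'\,\CD_G[\rho F]\big]=\frac12\sum_{x\neq y}Q(x,y)(f_x-f_y)(f'_x-f'_y).
\end{equation}

\begin{lemma}[Level sets]\label{lem:level}
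Let $\tau\in\CZ$ be a state with $\|\CL_G[\tau]\|_1\le\eta$, and let $\zeta\in(0,\frac12]$. There are mutually orthogonal projectors $S_j\in\CZ$ summing to $I$, and numbers $c_j>0$ with $\sum_jc_j\mu(S_j)\le1$, such that
\[
\Big\|\tau-\sum_jc_j\rho S_j\Big\|_1\le3\zeta,\qquad
\sum_jc_jQ(S_j,I-S_j)\le\frac2\zeta\sqrt{\Lambda\eta\big(\Lambda+\log\tfrac1\zeta\big)} .
\]
\end{lemma}

\begin{proof}
Write $(1-\zeta)\tau+\zeta\rho=\rho F$ and diagonalize $F$ together with $G$. Then $\zeta\le f_x\le e^\Lambda$ and $\|\CD_G[\rho F]\|_1\le\eta$. Put $u_{xy}=|\log f_x-\log f_y|$. We have
\[
|f_x-f_y|u_{xy}\geq f_x(1-e^{-u_{xy}})u_{xy}\geq\tfrac12f_x\min\{1,u_{xy}\}^2 .
\]
So \eqref{eq:classical} with $F'=\log F$ gives
\begin{equation}\label{eq:ep}
\sum_{x\neq y}Q(x,y)f_x\min\{1,u_{xy}\}^2\le4\eta\big(\Lambda+\log\tfrac1\zeta\big).
\end{equation}

Round $\log f_x$ down to a uniformly shifted grid of spacing $\zeta$. Let $\log c_j$ be the resulting values and $S_j$ their level sets. Rounding decreases $\rho F$ by at most $\zeta$ in trace norm, which proves the first two claims. The expected value of $\sum_jc_jQ(S_j,I-S_j)$ is at most $\zeta^{-1}\sum_{x\neq y}Q(x,y)f_x\min\{1,u_{xy}\}$. Apply Cauchy--Schwarz, using \eqref{eq:ep} and $\sum_{x\neq y}Q(x,y)f_x\le\Lambda$, and fix a good shift.
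\end{proof}

Call a projector $\Pi\in\CZ$ \emph{$\phi$-expanding} if $Q(S,\Pi-S)\geq\phi\,\mu(S)$ for every projector $S\in\CZ$ with $S\preceq\Pi$ and $\mu(S)\le\mu(\Pi)/2$. This definition refers to no basis.

\begin{lemma}[Splitting]\label{lem:split}
For every $\phi>0$, every nonzero projector $S_0\in\CZ$ is an orthogonal sum of $\phi$-expanding projectors $\Pi_w\in\CZ$ with
\[
\sum_wQ(\Pi_w,I-\Pi_w)\le Q(S_0,I-S_0)+\phi n\,\mu(S_0).
\]
\end{lemma}

\begin{proof}
Start from $S_0$. While some piece $\Pi$ has a violating subprojector $S$, replace $\Pi$ by $S$ and $\Pi-S$. There are at most $2^n$ pieces, so the process stops, and the potential $\sum_w\mu(\Pi_w)\log_2(\mu(S_0)/\mu(\Pi_w))$ never exceeds $n\mu(S_0)$. A split raises this potential by $\mu(\Pi)h_2(\mu(S)/\mu(\Pi))\geq2\mu(S)$, where $h_2$ is the binary entropy. It raises the total flow by $2Q(S,\Pi-S)<2\phi\,\mu(S)$.
\end{proof}

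We also need the known direction, from bottlenecks to metastability \cite{GKZ24,RPBK24}. We prove the form that we use.

\begin{lemma}[A bottleneck gives a metastable state]\label{lem:bottle}
Every nonzero projector $\Pi\in\CZ$ satisfies $\|\CL_G[\rho_\Pi]\|_1\le6\sqrt{\Lambda\,\ell(\Pi)}$.
\end{lemma}

\begin{proof}
Let $\tau=e^{\CD_G/\Lambda}[\rho_\Pi]$ and $q=\tr[(I-\Pi)\tau]$. The spectral theorem in the KMS inner product, with $1-e^{-x}\le x$, gives $q\le\ell(\Pi)/\Lambda$. Since $\rho_\Pi\preceq\rho/\mu(\Pi)$, we also have $\tau\preceq\rho/\mu(\Pi)$. Thus $\Pi\tau\Pi\preceq\rho_\Pi$, and so $\|\Pi\tau\Pi-\rho_\Pi\|_1=q$. The gentle measurement lemma gives $\|\tau-\Pi\tau\Pi\|_1\le2\sqrt q$. Now apply \eqref{eq:short} to $\CD_G$, and note that $[G,\rho_\Pi]=0$.
\end{proof}

\subsection{Fast mixing inside a well}\label{sec:mix}

\begin{lemma}[Expansion implies mixing]\label{lem:mixing}
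Let $\Pi\in\CZ$ be $\phi$-expanding with $\phi\le1$, and put $\kappa=2^{-15}\phi^2\theta^4\Lambda^{-5}$. Every state $\tau$ supported on $\Pi$ satisfies $\|e^{t\CL_\Pi}[\tau]-\rho_\Pi\|_1\le e^{\Lambda-\kappa t}$.
\end{lemma}

\begin{proof}
We work on the range of $\Pi$. Write $\CL_\Pi=-i[G,\cdot]+\CD_\Pi$ and $\CS[\psi]=\rho_\Pi^{1/4}\psi\rho_\Pi^{1/4}$. Define
\[
\CK=-\CS^{-1}\CD_\Pi\CS,\qquad \CG=\CS^{-1}\CL_\Pi\CS=-i[G,\cdot]-\CK,\qquad\CE(\psi)=\langle\psi,\CK\psi\rangle .
\]
By Fact~\ref{fact:db} and Lemma~\ref{lem:cont}, $\CK$ is self-adjoint in the Hilbert--Schmidt inner product, with spectrum in $[0,\Lambda]$. It preserves Hermiticity. Both $\CG$ and its adjoint annihilate the unit vector $\psi_*=\sqrt{\rho_\Pi}$.

\medskip\noindent\textbf{Step 1: Operators commuting with $G$.} Put $g=\phi^2/2\Lambda$. We claim that
\begin{equation}\label{eq:poincare}
\CE(\psi)\geq g\big(\|\psi\|_2^2-|\langle\psi_*,\psi\rangle|^2\big)\qquad\text{for all }\psi\in\CZ .
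\end{equation}
Both sides are additive over the Hermitian and anti-Hermitian parts of $\psi$. So we may take $\psi=\psi_*F$ with $F\in\CZ$ Hermitian, and then $\CE(\psi)=-\tr[F\CD_\Pi[\rho_\Pi F]]$. Since $[\Pi,G]=0$, the Fourier transform of $\Pi A^a\Pi$ is $\Pi\hat A^a(\omega)\Pi$. The flows of the confined dynamics are therefore $Q(x,y)/\mu(\Pi)$. Apply \eqref{eq:classical} to the confined dynamics in a joint eigenbasis of $F$ and $G$. Every subset of this basis gives a projector in $\CZ$, so Fact~\ref{fact:cheeger} proves \eqref{eq:poincare}.

\medskip\noindent\textbf{Step 2: Taking absolute values.} Every operator $\chi$ satisfies
\begin{equation}\label{eq:abs}
\CE(|\chi|)+\CE(|\chi^\dagger|)\le\CE(\chi)+\CE(\chi^\dagger)=2\CE(\chi).
\end{equation}
This is a standard property of completely positive semigroups, and we include the proof. The Lindblad form gives $\CK[\chi]=B\chi+\chi B^\dagger-\CT[\chi]$ for some operator $B$ and some completely positive $\CT$. The terms with $B$ contribute $\tr[(B+B^\dagger)(\chi\chi^\dagger+\chi^\dagger\chi)]$ to both sides. The matrices
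\[
M_\pm=\begin{pmatrix}|\chi^\dagger|&\pm\chi\\\pm\chi^\dagger&|\chi|\end{pmatrix}
\]
are positive semidefinite, so
\[
0\le\tr\big[M_-\,(\mathrm{id}_2\otimes\CT)[M_+]\big]=\langle|\chi|,\CT|\chi|\rangle+\langle|\chi^\dagger|,\CT|\chi^\dagger|\rangle-\langle\chi,\CT\chi\rangle-\langle\chi^\dagger,\CT\chi^\dagger\rangle .
\]

\medskip\noindent\textbf{Step 3: Isolating one frequency.} Let $\psi\perp\psi_*$ be a unit vector, let $\lambda$ be real, and put $r=\|(\CG+i\lambda)\psi\|_2$. We will show that $r\geq\kappa$. We may assume that $u:=4\sqrt{\Lambda r}/\theta\le\frac12$, since otherwise $r\geq\theta^2/(64\Lambda)\geq\kappa$.

Taking the real part of $\langle\psi,(\CG+i\lambda)\psi\rangle$ gives $\CE(\psi)\le r$. Hence $\|\CK\psi\|_2\le\sqrt{\Lambda r}$, and so $\|[G,\psi]-\lambda\psi\|_2\le2\sqrt{\Lambda r}$. The spectrum of $[G,\cdot]$ lies in $\theta\BZ$. Let $\nu\in\theta\BZ$ be nearest to $\lambda$, and let $\psi_\nu$ be the component of $\psi$ with $[G,\psi_\nu]=\nu\psi_\nu$. Then $\|\psi-\psi_\nu\|_2\le u$. The unit vector $\chi=\psi_\nu/\|\psi_\nu\|_2$ satisfies
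\begin{equation}\label{eq:upper}
\CE(\chi)\le4\big(\sqrt r+\sqrt\Lambda\,u\big)^2\le16\Lambda u^2=2^8\Lambda^2r/\theta^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: No frequency is slow.} If $\nu=0$, then $\chi\in\CZ$ and $\chi\perp\psi_*$, so $\CE(\chi)\geq g$.

Suppose that $\nu\neq0$. Both $|\chi|$ and $|\chi^\dagger|$ are positive semidefinite unit vectors in $\CZ$. The overlap $a=\langle\psi_*,|\chi|\rangle$ lies in $[0,1]$, so \eqref{eq:poincare} and \eqref{eq:abs} give
\[
\big\||\chi|-\psi_*\big\|_2^2=2(1-a)\le2(1-a^2)\le4\CE(\chi)/g .
\]
The same holds for $|\chi^\dagger|$. Since $\nu=\langle\chi,[G,\chi]\rangle=\tr[G(|\chi^\dagger|^2-|\chi|^2)]$, we obtain
\[
\theta\le|\nu|\le2\Lambda\big\||\chi^\dagger|-|\chi|\big\|_2\le8\Lambda\sqrt{\CE(\chi)/g}.
\]
In both cases $\CE(\chi)\geq g\theta^2/(2^6\Lambda^2)$. Comparing with \eqref{eq:upper} gives $r\geq\kappa$.

\medskip\noindent\textbf{Conclusion.} Fact~\ref{fact:wei} applies to $\CG$ on the orthogonal complement of $\psi_*$. The vector $\CS^{-1}[\tau-\rho_\Pi]$ lies in this complement and has norm at most $2e^{\Lambda/2}$. H\"older's inequality gives $\|\CS[\psi]\|_1\le\|\psi\|_2$. The distance at time $t$ is therefore at most $2e^{\Lambda/2+\pi/2-\kappa t}\le e^{\Lambda-\kappa t}$.
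\end{proof}

\subsection{Proof of Theorem~\ref{thm:wells}}\label{sec:assemble}

\begin{proof}
\textbf{Choosing parameters.} Set
\[
\zeta=\frac\delta{10},\qquad\ell_0=\frac{\delta^2}{144\Lambda},\qquad\phi=\frac{\zeta\ell_0}{2n}.
\]
Choose $\eta\le\zeta$ so that the flow bound in Lemma~\ref{lem:level} is at most $\zeta\ell_0/2$. Next choose $\theta\le\delta/N$ so that Lemma~\ref{lem:cont} gives $\|\CL_G-\CL_H\|_{1\to1}\le\eta/3$. Finally take $\epsilon\le\eta/3$ so small that Lemmas~\ref{lem:commute} and \ref{lem:round} give $\|\sigma-\CP[\sigma]\|_1\le\eta/(3\Lambda)$. Each of $\eta$, $\theta$ and the threshold for $\epsilon$ can be taken to be a fixed power of $\delta/N$. The state $\tau=\CP[\sigma]$ then lies in $\CZ$ and satisfies $\|\CL_G[\tau]\|_1\le\eta$.

\medskip\noindent\textbf{The mixture.} Apply Lemma~\ref{lem:level} to $\tau$, and then Lemma~\ref{lem:split} to each $S_j$. Give a piece $\Pi_w\preceq S_j$ the weight $q_w=c_j\mu(\Pi_w)$. Then
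\[
\Big\|\sigma-\sum_wq_w\rho_{\Pi_w}\Big\|_1\le4\zeta,\qquad\sum_wq_w\,\ell(\Pi_w)\le\frac{\zeta\ell_0}2+\phi n=\zeta\ell_0 .
\]
Discard the pieces with $\ell(\Pi_w)>\ell_0$, whose total weight is at most $\zeta$. Normalizing the remaining weights at most doubles the error, to $10\zeta=\delta$.

\medskip\noindent\textbf{The wells.} By Lemma~\ref{lem:bottle}, each remaining piece has $\|\CL_H[\rho_{\Pi_w}]\|_1\le6\sqrt{\Lambda\ell_0}+\eta/3\le\delta$. Item 3 follows from Lemma~\ref{lem:mixing}, since $\Lambda/\kappa\le\poly(N/\delta)$.
\end{proof}

\section{Decomposing metastable states by measuring and waiting}\label{sec:markov}

This section proves Theorem~\ref{thm:markov} for a larger class of dynamics. Let $\CL$ be any Lindbladian, and now let $\Lambda\geq1$ be any upper bound on $\|\CL\|_{1\to1}$. For a state $\tau$, write $\langle X,Y\rangle_\tau=\tr[\tau X^\dagger Y]$ and $\|X\|_\tau=\|X\sqrt\tau\|_2$. This is the GNS inner product, not the KMS one. If $\CL$ has Lindblad operators $V_j$, then
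\begin{equation}\label{eq:gamma}
\Gamma(Z):=\CL^\dagger[Z^\dagger Z]-\CL^\dagger[Z^\dagger]Z-Z^\dagger\CL^\dagger[Z]=\sum_j[V_j,Z]^\dagger[V_j,Z],
\end{equation}
where the sum may be an integral.

\begin{definition}[Noisy Lindbladians]
Let $\lambda\in(0,\frac12]$. We call $\CL$ \emph{$(c_0,\lambda)$-noisy} on a set of qubits $\sB$ if
\[
\|[A,Z]\|_\tau\le c_0\tr[\tau\Gamma(Z)]^\lambda
\]
for all states $\tau$, all $\|Z\|\le1$ and all single-site Paulis $A$ on $\sB$.
\end{definition}

By \eqref{eq:gamma}, this holds with $\lambda=\frac12$ if $\CL$ contains depolarizing noise of constant rate on $\sB$. Lemma~\ref{lem:noisy} below verifies it for the Gibbs sampler.

\subsection{The procedure}

Let $P_1,\dots,P_K$ be the nonidentity Paulis of weight at most $k$ on $\sB$. The random waiting times inside each $\CR_t$ are not recorded.

\begin{algorithm}[H]
\caption{Measure and wait}\label{alg:main}
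\begin{algorithmic}[1]
\Require One copy of $\sigma$; a time $M$; times $t_0>t_1>\dots>t_J$
\State Draw $j$ uniformly from $\{0,\dots,J-1\}$, and apply $\CR_{t_0}$
\For{$r=1,\dots,j$}\Comment{the $r$th sweep}
\For{$i=1,\dots,K$}
\State Measure $P_i$, record the outcome, and apply $\CR_M$
\EndFor
\State Apply $\CR_{t_r}$
\EndFor
\State\Return the record $w$, consisting of $j$ and the outcomes, and the time $t_w=t_{j+1}$
\end{algorithmic}
\end{algorithm}

Let $\sigma_w$ be the final state conditioned on $w$. The analysis tracks the \emph{memory} of a Pauli,
\[
\mem_t(P;\tau):=\Re\tr\big[\tau P\,\CR_t^\dagger[P]\big]-\tr[\tau P]^2 .
\]

\begin{theorem}[Wells of noisy dynamics]\label{thm:general}
Let $\CL$ be $(c_0,\lambda)$-noisy on $\sB$. There is $C_1=C_1(k,c_0,\lambda)$ with the following property. Suppose that $M\geq(2JK\Lambda)^{C_1}$, that $t_J\geq M^2$, and that $t_r\geq Mt_{r+1}$ for all $r<J$. Then for every input state $\sigma$:
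\begin{enumerate}
\item $\|\BE[\sigma_w\mid j]-\sigma\|_1\le t_0\|\CL[\sigma]\|_1+1/J$ for every $j$.
\item $\|\CL[\sigma_w]\|_1\le2/t_j\le2/(Mt_w)$ for every $w$.
\item $\BE\,\mem_{t_w}(P_i;\sigma_w)_+\le2J^{-1/2}$ for every $i$.
\item $\BE\,\SM_\sA(\sigma_w;\CR_{t_w})\le C_1J^{-1/4}$ for every $\sA\subseteq\sB$ with $|\sA|\le k$.
\end{enumerate}
\end{theorem}

\subsection{The stationarity test on squares}

Taking the expectation of \eqref{eq:gamma} and bounding the test of $Z^\dagger Z$ gives
\begin{equation}\label{eq:square}
0\le\tr[\tau\Gamma(Z)]\le\|\CL[\tau]\|_1\|Z\|^2-2\Re\langle Z,\CL^\dagger[Z]\rangle_\tau .
\end{equation}
The next two lemmas both come from this inequality.

\begin{lemma}[Small and slow operators]\label{lem:slow}
Put $\alpha=\lambda^k$ and $c_1=2k(1+2c_0)^2$. Suppose that $\|\CL[\tau]\|_1\le x\le1$ and $\|Z\|\le1$, and let $P$ be a Pauli of weight at most $k$ on $\sB$.
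\begin{enumerate}
\item If $\|Z\|_\tau\le x$, then $\|ZP\|_\tau\le c_1\Lambda x^\alpha$.
\item If $\|\CL^\dagger[Z]\|\le x$, then $\|[Z,P]\|_\tau\le c_1\Lambda x^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $F(x)=\min\{1,(1+2c_0)\Lambda^{1/2}x^\lambda\}$, so that $F(x)\geq x$. Since $\lambda\le\frac12$, the $k$-fold iterate satisfies $F^{k}(x)\le(1+2c_0)^2\Lambda x^\alpha$.

Under either hypothesis, \eqref{eq:square} gives $\tr[\tau\Gamma(Z)]\le3\Lambda x$. So every single-site Pauli $A$ on $\sB$ satisfies $\|[Z,A]\|_\tau\le2c_0\Lambda^{1/2}x^\lambda$. Write $P=A_1\cdots A_l$ as a product of $l\le k$ such Paulis.

In the first case, $\|ZA_1\|_\tau\le\|Z\|_\tau+\|[Z,A_1]\|_\tau$, and so $\|ZA_1\|_\tau\le F(x)$. Repeating with $ZA_1$ and $F(x)$, and so on, gives $\|ZP\|_\tau\le F^l(x)$.

In the second case, $W_j=\frac12[Z,A_j]$ satisfies $\|W_j\|\le1$ and $\|W_j\|_\tau\le F(x)$. The Leibniz rule and the first case give
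\[
\|[Z,P]\|_\tau\le2\sum_j\|W_jA_{j+1}\cdots A_l\|_\tau\le2kF^k(x).\qedhere
\]
\end{proof}

From now on let $M\geq2$, and put $\varrho:=c_1\Lambda(2/M)^\alpha$. Note that $\varrho\geq\sqrt{2/M}\geq2/M$.

\begin{lemma}[Local memory controls the strong Markov error]\label{lem:criterion}
Suppose that $t\geq M$ and $t\|\CL[\tau]\|_1\le2/M$. Then $\mem_t(P;\tau)\geq-6/M$ for every Pauli $P$. For $\sA\subseteq\sB$ with $|\sA|\le k$,
\[
\SM_\sA(\tau;\CR_t)\le4^k\Big(3\max_{P\text{ on }\sA}\sqrt{\mem_t(P;\tau)_+}+10\varrho\Big).
\]
\end{lemma}

\begin{proof}
Write $\CR=\CR_t$ and $v=2/M$. Apply \eqref{eq:square} to $Z=\CR^\dagger[W]$, for which $t\CL^\dagger[Z]=Z-W$. For every operator $W$ this gives
\begin{equation}\label{eq:positive}
\Re\langle W,\CR^\dagger[W]\rangle_\tau\geq\|\CR^\dagger[W]\|_\tau^2-\tfrac12v\|W\|^2 .
\end{equation}

\noindent\textbf{Step 1: Correlations with slow operators.} Let $X=P-\tr[\tau P]$ and $c=\Re\langle X,\CR^\dagger[X]\rangle_\tau$. By \eqref{eq:wait}, $|c-\mem_t(P;\tau)|\le v$. Taking $W=X$ in \eqref{eq:positive} gives $\|\CR^\dagger[X]\|_\tau^2\le c+2v$. This proves the first claim.

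Put $s=\sqrt{c+5v}>0$. We show that
\begin{equation}\label{eq:corr}
|\langle X,\CR^\dagger[O]\rangle_\tau|\le3s\qquad\text{whenever }\|O\|\le1 .
\end{equation}
The left side is at most $1$, so assume that $s\le1$. Take $W=X+sO$ in \eqref{eq:positive}, so that $\|W\|\le3$. Expanding gives
\[
-\tfrac92v\le c+s\Re\langle X,\CR^\dagger[O]\rangle_\tau+s\|\CR^\dagger[X]\|_\tau+s^2 .
\]
Hence $-\Re\langle X,\CR^\dagger[O]\rangle_\tau\le3s$. Multiplying $O$ by a phase proves \eqref{eq:corr}.

\medskip\noindent\textbf{Step 2: Pairs of Paulis.} Let $P',P''$ be Paulis on $\sA$, and let $Z=\CR^\dagger[O]$ with $\|O\|\le1$. Then $\|\CL^\dagger[Z]\|\le v$. By Lemma~\ref{lem:slow}, the quantity $\tr[O\,\CR[P'\tau P'']]=\tr[\tau P''ZP']$ is within $\varrho$ of $\tr[\tau P''P'Z]$.

The product $P''P'$ is a Pauli $P$ up to a phase. By \eqref{eq:corr} and \eqref{eq:wait}, $\tr[\tau PZ]$ is within $3s+v$ of $\tr[\tau P]\tr[\tau O]$. Since $s^2\le\mem_t(P;\tau)_++6v$, we conclude that
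\[
\big\|\CR[P'\tau P'']-\tr[P'\tau P'']\,\tau\big\|_1\le3\sqrt{\mem_t(P;\tau)_+}+10\varrho .
\]

\noindent\textbf{Step 3: General measurements.} Expand $M_b=\sum_Pm_{b,P}P$. Then $\sum_{b,P}|m_{b,P}|^2=1$, so $\sum_b(\sum_P|m_{b,P}|)^2\le4^k$. Summing the bound of Step 2 with these coefficients proves the lemma.
\end{proof}

\subsection{Correctness}

\begin{lemma}[A single sweep]\label{lem:sweep}
Suppose that $t\geq M^2$ and $t\|\CL[\tau]\|_1\le2/M$, and put $\xi=4K^2\varrho$. Apply to $\tau$ one sweep with final waiting time $t$, and let $\tau'$ be the result conditioned on the outcomes. Then $\|\BE\tau'-\tau\|_1\le\xi$, and for each $i$,
\[
\mem_t(P_i;\tau)\le\Big(\BE\big(\tr[\tau'P_i]-\tr[\tau P_i]\big)^2\Big)^{1/2}+2\xi .
\]
\end{lemma}

\begin{proof}
Let $\CN_l[X]=\frac12(X+P_lXP_l)$ be the $l$th measurement with its outcome discarded. Its adjoint satisfies $\CN_l^\dagger[Z]-Z=\frac12P_l[Z,P_l]$. Let $\tau_l$ be the average state after $l$ rounds of the inner loop.

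\medskip\noindent\textbf{The average state.} Apply Lemma~\ref{lem:slow} with $x=2/M$ to $Z=\CR_M^\dagger[O]$, where $\|O\|\le1$. Together with \eqref{eq:wait} this gives
\[
\|\CR_M\CN_l[\tau]-\tau\|_1\le\varrho/2+M\|\CL[\tau]\|_1\le\varrho .
\]
By telescoping, $\|\tau_l-\tau\|_1\le K\varrho$ for all $l$, and $\|\BE\tau'-\tau\|_1\le(K+1)\varrho$.

\medskip\noindent\textbf{Correlation with one outcome.} Fix $i$. Let $b=\pm1$ be the outcome of measuring $P_i$, and put $Y=\CR_t^\dagger[P_i]$. Just after this measurement, the average of $b$ times the expectation of $Y$ is $\frac12\tr[Y\{P_i,\tau_{i-1}\}]$. This is within $K\varrho$ of $\Re\tr[\tau P_iY]$. We follow this average through the rest of the inner loop.

Each wait changes it by at most $\|\CR_M^\dagger[Y]-Y\|\le2M/t\le\varrho$. For a later measurement $l$, let $E=\CN_l^\dagger[Y]-Y$, a Hermitian operator of norm at most $1$. The state $\tau_{l-1}$ is the sum of two positive operators, one for each value of $b$. So the change is at most
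\[
\tr[\tau_{l-1}|E|]\le\|E\|_\tau+K\varrho\le(K+1)\varrho ,
\]
by Lemma~\ref{lem:slow}. At the end of the inner loop the average equals $\BE[b\tr[\tau'P_i]]$. Summing the errors,
\[
\big|\BE[b\tr[\tau'P_i]]-\Re\tr[\tau P_iY]\big|\le\xi,\qquad\big|\BE b-\tr[\tau P_i]\big|\le\xi .
\]
Hence $\mem_t(P_i;\tau)\le\BE[b(\tr[\tau'P_i]-\tr[\tau P_i])]+2\xi$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $C_1$ large enough that $\xi\le1/(4J^2)$. For the analysis, run all $J$ sweeps, and let $\sigma^{(r)}$ be the conditional state after $r$ of them. The last operation applied to $\sigma^{(r)}$ is $\CR_{t_r}$, so $\|\CL[\sigma^{(r)}]\|_1\le2/t_r$ for every record. This is item 2. It also shows that Lemmas~\ref{lem:criterion} and \ref{lem:sweep} apply to $\sigma^{(r)}$ with $t=t_{r+1}$. Item 1 follows from \eqref{eq:wait}, because each sweep moves the average state by at most $\xi$.

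Fix $i$ and let $x_r=\tr[\sigma^{(r)}P_i]\in[-1,1]$. Given the first $r$ sweeps, the mean of $x_{r+1}$ is within $\xi$ of $x_r$. Therefore
\[
\sum_{r=0}^{J-1}\BE(x_{r+1}-x_r)^2\le\BE x_J^2-\BE x_0^2+2J\xi\le1+2J\xi .
\]
Since $j$ is uniform, Lemma~\ref{lem:sweep} and Jensen's inequality give
\[
\BE\,\mem_{t_w}(P_i;\sigma_w)_+\le\sqrt{1/J+2\xi}+2\xi\le2J^{-1/2}.
\]
For item 4, bound the maximum in Lemma~\ref{lem:criterion} by a sum over at most $4^k$ Paulis, and apply Jensen's inequality again.
\end{proof}

\subsection{Application to the Gibbs sampler}

\begin{lemma}[Thermal baths are noisy]\label{lem:noisy}
Let $H$ be as in the local setting. Let $\CL$ be $\sum_{i\in\sB}\CL_{H,i}$ plus any Lindbladian. Then $\CL$ is $(c_0,\lambda)$-noisy on $\sB$, with $\lambda=\min\{\frac15,\frac1{8\beta\sd}\}$ and $c_0=O(1)$.
\end{lemma}

\begin{proof}
Let $x=\tr[\tau\Gamma(Z)]$. By \eqref{eq:gamma}, $\int\gamma(\omega)\|[\hat A(\omega),Z]\|_\tau^2\,\rd\omega\le x$. Fourier inversion gives $\int\hat A(\omega)\rd\omega=\sqrt{2\pi}f(0)A$. Split this integral at $|\omega|=\Omega$. Use Cauchy--Schwarz on the low frequencies and Fact~\ref{fact:tail} on the high ones:
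\[
\|[A,Z]\|_\tau=O\big(\sqrt{\Omega e^{\beta\Omega}x}+e^{-\Omega/4\sd}\big).
\]
For $0<x<1$, choose $e^{\beta\Omega}=x^{-1/2}$. For $x=0$, let $\Omega\to\infty$. The case $x\geq1$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Apply Theorem~\ref{thm:general} to $\CL_H$ with $\sB=[n]$, where $K,\Lambda\le\poly(n)$. Take $J=\Theta(\delta^{-4})$, $M=(n/\delta)^{\Theta(1)}$, $t_r=M^{J+2-r}$ and $T=t_0$.
\end{proof}

The next two corollaries connect the two decompositions.

\begin{corollary}[Polynomial error with confinement]\label{cor:walls}
In the local setting, consider the wells of Theorem~\ref{thm:wells}. Let $\mathcal W$ measure the projectors $\Pi_w$, together with the complement of their sum, and then run the confined dynamics of the observed block for time $(N/\delta)^C\log(2/\delta)$. Then $\mathcal W$ fixes $\rho_G$, and $\SM_\sA(\rho_{\Pi_w};\mathcal W)\le\poly(n)\,\delta^{2\alpha}$ for every $w$ and every $|\sA|\le k$.
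\end{corollary}

\begin{proof}
Each block of $\rho_G$ is fixed by its confined dynamics. Apply Lemma~\ref{lem:slow}(1) with $\tau=\rho_{\Pi_w}$, $Z=I-\Pi_w$ and $x=\delta$. By the Pauli expansion in Lemma~\ref{lem:criterion}, a measurement on $\sA$ moves the state out of $\Pi_w$ with total probability at most $4^k(c_1\Lambda\delta^\alpha)^2$. The part that stays is returned to within $\delta$ of $\rho_{\Pi_w}$, whatever the outcome was.
\end{proof}

\begin{corollary}[Both decompositions at once]\label{cor:both}
In the local setting, fix $k$ and $\delta>0$. There is a constant $C_2$ such that, for $n\geq2$, every $n^{-C_2}$-metastable state is within $\delta$ of a mixture $\BE\rho_\Pi$ with the following properties. Each $\rho_\Pi$ comes with a time $t\le n^{C_2}$, and is a well as in Theorem~\ref{thm:wells} for an inverse-polynomial accuracy at most $\delta/t$. Moreover $\BE\,\SM_\sA(\rho_\Pi;\CR_t)\le\delta$ for all $|\sA|\le k$. The projectors need not be mutually orthogonal, and may use different roundings of $H$.
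\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:main} with $J$ a large constant, $M=\poly(n)$, $t_J=M^2$ and $t_r=2(NMt_{r+1})^C$. Then $t_0\le\poly(n)$. By item 2 of Theorem~\ref{thm:general}, Theorem~\ref{thm:wells} applies to each $\sigma_w$ with accuracy $1/(Mt_w)$. The resulting wells satisfy the hypothesis of Lemma~\ref{lem:criterion} with $t=t_w$.

The map $\tau\mapsto\mem_t(P;\tau)$ is concave and $3$-Lipschitz in trace norm, and it is at least $-6/M$ on these wells. Hence $\BE\,\mem_t(P;\rho_\Pi)_+\le2J^{-1/2}+9/M$. Now apply Lemma~\ref{lem:criterion}.
\end{proof}

\section{Wells in the thermodynamic limit}\label{sec:limit}

Theorem~\ref{thm:general} depends on the size of the system only through $K$ and $\Lambda$, and its last three items hold for every input state. We can therefore run it in many boxes at once.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For a box $\sQ$, let $H_\sQ$ be the sum of the terms of $H$ contained in $\sQ$. Let the core $\sQ^\circ$ consist of the sites at depth at least $r=c\log(1/\epsilon)$ in the box. The bath of the box is
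\[
\CL_\sQ=\sum_{i\in\sQ^\circ}\CL_{H_\sQ,i},
\]
and it acts only on $\sQ$. By \cite[Lemma A.4]{Ber26}, removing a term at distance $d$ from $i$ changes $\CL_{H,i}$ by $O(e^{-\Omega(d)})$ in $1\to1$ norm. For a large constant $c$, summing over the removed terms gives $\|\CL_\sQ[\sigma]\|_1=O(L^\sD\epsilon)$.

By Lemma~\ref{lem:noisy}, Theorem~\ref{thm:general} applies to $\CL_\sQ$ with $\sB=\sQ^\circ$ and $K,\Lambda\le\poly(L)$. Take $M=L^{\Theta(1)}$ and $t_r=M^{J+2-r}$, with $J$ as large as possible subject to $t_0\le\epsilon^{-1/2}$. Then $J=\Theta(\delta^{-4})$. Run Algorithm~\ref{alg:main} independently in every box. The operations in different boxes commute.

\medskip\noindent\textbf{The marginals.} A cube of side $L$ meets at most $2^\sD$ boxes. After averaging over outcomes, the other boxes do not affect its marginal. Each box that it meets applies a channel that moves $\sigma$ by at most $O(L^\sD\sqrt\epsilon)+1/J=O(\delta)$. Telescoping proves item 1.

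\medskip\noindent\textbf{The strong Markov property.} Except with probability $O(r/L)=O(\delta)$ over the shift, $\sA$ lies in the core of a box $\sQ$. On the exceptional event we use $\SM\le2$. Otherwise, run all the other boxes first and condition on their records. Then apply item 4 of Theorem~\ref{thm:general} in $\sQ$. This proves item 2.

\medskip\noindent\textbf{Decay of correlations.} We argue as in \cite[Lemma I.2]{Che26}. The recovery acts only on $\sQ$, which is disjoint from $\sC$. Consider the measurement of a Pauli $P$ on $\sA$, subtract the terms for its two outcomes, and take the marginal on $\sC$. This gives
\[
\big\|\tr_\sA[P(\sigma_w)_{\sA\sC}]-\tr[P\sigma_w]\,(\sigma_w)_\sC\big\|_1\le\SM_\sA(\sigma_w;\CR).
\]
Summing over the at most $4^k$ Paulis on $\sA$ proves item 3.
\end{proof}

\appendix

\section{A lower bound on the waiting time}\label{app:lower}

A degree of freedom that relaxes in time about $t$ is neither erased nor preserved by $\CR_t$. A system with one such degree of freedom at every dyadic scale therefore has no good waiting time.

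\begin{proposition}[The logarithm is necessary]
For every sufficiently large $T$ there is a system of $O(\log^2T)$ qubits in the local setting, with $\beta$ and $\sd$ independent of $T$, for which the following holds. Let $(t,\tau)$ be any random pair of a time $t\in[1,T]$ and a state. Suppose that
\[
\BE\big\|\BE[\tau\mid t]-\rho_H\big\|_1\le\delta\qquad\text{and}\qquad\BE\,\SM_{\{i\}}(\tau;\CR_t)\le\delta\quad\text{for every site }i .
\]
Then $\delta=\Omega(1/\log T)$.
\end{proposition}

\begin{proof}
\textbf{A necessary condition.} Let $s=\SM_{\{i\}}(\tau;\CR_t)$ and $\nu=\frac12\{Z_i,\tau\}$. The measurement of $Z_i$ gives $\|\CR_t[\nu]-\tr[\nu]\tau\|_1\le s$, and the trivial measurement gives $\|\CR_t[\tau]-\tau\|_1\le s$. So $\|(\CR_t-\CR_t^2)[\nu]\|_1\le3s$. Our Hamiltonian will be diagonal. Averaging then gives
\begin{equation}\label{eq:necessary}
\BE\,g_i(t)\le5\delta,\qquad\text{where}\quad g_i(t):=\tr\big[Z_i\,(\CR_t-\CR_t^2)[Z_i\rho_H]\big].
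\end{equation}

\noindent\textbf{One block.} Take the ferromagnet $-\sum_{uv}Z_uZ_v$ on a bounded-degree graph with edge expansion at least a constant $h>0$ and an odd number $m=\Theta(\log T)$ of vertices. Fix $\beta=4/h$. On diagonal observables, the single-site Pauli jumps act as a reversible spin-flip chain with rates at most $2$.

Let $S=\sum_uZ_u$. A configuration with $|S|\le m/2$ has energy at least $hm/2$ above the minimum. Together these configurations have probability at most $2^me^{-2m}\le e^{-m}$. So $\operatorname{sign}(S)$ has Dirichlet form $O(me^{-m})$, and its correlation with some spin $Z_i$ is at least $\frac13$.

Choose $m$ so that the spectral component of $\operatorname{sign}(S)$ with relaxation rate above $1/T$ has norm at most $\frac1{12}$. The spectral measure $\mu$ of $Z_i$ then satisfies $\mu([0,1/T])\geq\frac1{16}$.

\medskip\noindent\textbf{All scales.} Take independent copies of this block, indexed by $j=0,\dots,\lfloor\log_2T\rfloor$. Give block $j$ the extra jump $2^{-j/2}X^{\otimes m}$. This jump commutes with $H$. It therefore adds $2\gamma_02^{-j}$ to the relaxation rate of every odd observable of the block, where $\gamma_0=\int\gamma|\hat f|^2\in(0,1]$ is a constant. For the distinguished site $i_j$ of block $j$,
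\[
g_{i_j}(t)=\int\frac{x}{(1+x)^2}\,\mu(\rd\lambda)\geq0,\qquad\text{where}\quad x=t\lambda+2\gamma_02^{-j}t .
\]
Every $t\in[1,T]$ has some $j$ with $2^{-j}t\in[1,2)$. For this $j$ and all $\lambda\le1/T$, we have $x\in[2\gamma_0,5]$. Hence $\sum_jg_{i_j}(t)=\Omega(1)$ for every $t\in[1,T]$. Summing \eqref{eq:necessary} over the $O(\log T)$ blocks proves the proposition.
\end{proof}

\end{document}
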